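# A SHORT PROOF OF SEMILOCAL CONVERGENCE OF NEWTON'S METHOD FOR SINGULAR SYSTEMS WITH CONSTANT RANK DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the Argyros–Hilout convergence theorem for Newton's method in Euclidean spaces, with its original constants. The theorem assumes a rank condition, two averaged Lipschitz conditions and a smallness condition at the starting point. The proof rests on one estimate: a Newton step shortens the next step and does not increase the residual. No difference of Moore–Penrose inverses is estimated. The same argument gives convergence under a weaker smallness condition, in which the condition number of the initial derivative does not appear.

*Key words and phrases.* Newton's method, Gauss–Newton method, singular system, constant rank derivative, Moore–Penrose inverse.

## 1. INTRODUCTION

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be continuously differentiable. This note deals with the equation

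$$F'(x)^+F(x)=0, \tag{1.1}$$

where $A^+$ is the Moore–Penrose inverse of $A$, characterized by

$$AA^+A=A,\quad A^+AA^+=A^+,\quad (A^+A)^T=A^+A,\quad (AA^+)^T=AA^+.$$

The solutions of (1.1) are the stationary points of $\|F\|^2$, and they need not be zeros of $F$. Following Ben-Israel [2], one approximates them by Newton's method

$$x_{n+1}=x_n-F'(x_n)^+F(x_n)\qquad(n\ge0),\quad x_0\in\mathcal D. \tag{1.2}$$

Dedieu and Kim [3] studied (1.2) for analytic systems with constant rank derivatives, and Xu and Li [11] did so under averaged Lipschitz conditions. Argyros and Hilout [1, Theorem 3.3] refined the theorem of Xu and Li by using two Lipschitz functions and a variable ratio of convergence. Their proof, the only one of this statement known to us, draws on six lemmas. It splits each step into three terms and bounds $F'(x_n)^+-F'(x_{n-1})^+$ by Wedin's perturbation theorem [10]. It also needs separate estimates for $F'(x_{n-1})$, $F(x_n)-F(x_{n-1})$ and $F(x_{n-1})$.

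A second line of work [5], [7], [8], [9], [6] separates the new residual into a linear least-squares residual and a Taylor remainder. The first part is controlled there by an additional hypothesis of the type

$$\|F'(y)^+(I-F'(x)F'(x)^+)F(x)\|\le\kappa\|y-x\|,\qquad\kappa<1, \tag{1.3}$$

which is not assumed in [1]. Closest to our argument is that of Zeng [12, Theorem 5.1]. He obtains a contraction of successive steps near a semiregular zero, with unspecified constants, using Wedin's theorem on singular subspaces.

We borrow the splitting and the contraction of steps from these works. Our other ingredients are classical as well. Identity (2.6) below corresponds to one of the three terms in Wedin's decomposition of $B^+-A^+$ [10], and the descent property of the Gauss–Newton direction is familiar from line search methods [4, Chapter 10]. Our contribution is to observe that, under the hypotheses of [1], a single inequality between the constants gives both contraction and descent for the full step. Each then supplies what the other needs at the next iterate. As a result:

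(a) the whole theorem of [1] follows from two short lemmas, both proved here, without Wedin's theorems, hypothesis (1.3) or an auxiliary scalar Newton iteration;

(b) under the same rank and Lipschitz conditions, the argument gives a weaker convergence criterion, a smaller ratio and nonincreasing residuals.

Section 2 contains the two lemmas, Section 3 the theorem, and Section 4 a comparison of the two criteria.

## 2. PRELIMINARY RESULTS

Vectors carry the Euclidean norm and operators the induced norm. The open ball with center $z$ and radius $R$ is written $U(z,R)$. Recall that $A^+A$ and $AA^+$ are the orthogonal projections onto $(\operatorname{Ker}A)^\perp$ and $\operatorname{Im}A$. The defining equations give $A^T=A^T(AA^+)^T$ and $A^+=A^+(AA^+)^T$, that is,

$$A^T(I-AA^+)=0,\qquad A^+=A^+(A^+)^TA^T. \tag{2.1}$$

The first lemma is well known. It is the only place where rank plays a role.

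**Lemma 2.1.** *If $\|A^+\|=1$, $\operatorname{rank}B\le\operatorname{rank}A$ and $\|B-A\|\le\varepsilon<1$, then $\|B^+\|\le1/(1-\varepsilon)$.*

*Proof.* For $v\in V=(\operatorname{Ker}A)^\perp$ we have $\|v\|=\|A^+Av\|\le\|Av\|$, so $\|Bv\|\ge(1-\varepsilon)\|v\|$. Hence $\dim BV=\operatorname{rank}A\ge\operatorname{rank}B$, and $BV=\operatorname{Im}B$. Given $z\in\mathcal Y$, choose $v\in V$ with $Bv=BB^+z$. Then

$$\|B^+z\|=\|B^+Bv\|\le\|v\|\le\frac{\|BB^+z\|}{1-\varepsilon}\le\frac{\|z\|}{1-\varepsilon}.\qquad\square$$

**Definition 2.2.** As in [1, (2.3)–(2.5)], let $U(x_0,R)\subseteq\mathcal D$ and let $L_0\le L$ be positive nondecreasing functions on $[0,\infty)$. We say that $F'$ satisfies the *averaged Lipschitz conditions* in $U(x_0,R)$ if

$$\|F'(x_0)^+\|\,\|F'(x)-F'(x_0)\|\le\int_0^{\|x-x_0\|}L_0(u)\,du \tag{2.2}$$

whenever $\|x-x_0\|<R$, and

$$\|F'(x_0)^+\|\,\|F'(y)-F'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du \tag{2.3}$$

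whenever $\|x-x_0\|+\|y-x\|<R$. (The first factor is misprinted as $\|F(x_0)^+\|$ in [1].)

The second lemma describes one Newton step.

**Lemma 2.3.** *Let $\beta,\delta>0$ and $0<\sigma\le1$ satisfy $q:=3\delta/(2\sigma^2)\le1$. Let $x\in\mathcal D$ and $s=-F'(x)^+F(x)$. Suppose that $y=x+s\in\mathcal D$ and*

$$\|F(x)\|\le\beta,\qquad\|s\|\le\beta,\qquad\|F'(x)^+\|\le\frac1\sigma,\qquad\|F'(y)^+\|\le\frac1\sigma, \tag{2.4}$$

$$\|F'(x+\tau s)-F'(x)\|\le\frac\delta\beta\,\tau\|s\|\qquad(0\le\tau\le1). \tag{2.5}$$

*Then*

$$\|F'(y)^+F(y)\|\le q\|s\|\qquad\text{and}\qquad\|F(y)\|\le\|F(x)\|.$$

*Proof.* Put $A=F'(x)$, $B=F'(y)$ and $t=\|s\|$. Write $F(y)=w+e$, where

$$w=F(x)+As=(I-AA^+)F(x),\qquad e=\int_0^1\bigl(F'(x+\tau s)-A\bigr)s\,d\tau.$$

By (2.4), (2.5) and $\delta\le q\le1$,

$$\|w\|\le\beta,\qquad\|e\|\le\frac{\delta t^2}{2\beta}\le\frac{\delta t}2\le\beta.$$

By (2.1) we have $A^Tw=0$, and therefore

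$$B^+w=B^+(B^+)^T(B-A)^Tw. \tag{2.6}$$

This gives the first assertion:

$$\|B^+F(y)\|\le\|B^+\|^2\|B-A\|\,\|w\|+\|B^+\|\,\|e\|\le\frac{\delta t}{\sigma^2}+\frac{\delta t}{2\sigma}\le qt.$$

Next, $s=A^+As$ gives $\sigma t\le\|As\|$. Since $w$ is orthogonal to $As$,

$$\begin{aligned}\|F(y)\|^2&\le\|w\|^2+(2\|w\|+\|e\|)\,\|e\|\le\|w\|^2+3\beta\cdot\frac{\delta t^2}{2\beta}\\&=\|w\|^2+q\sigma^2t^2\le\|w\|^2+\|As\|^2=\|F(x)\|^2.\qquad\square\end{aligned}$$

## 3. SEMILOCAL CONVERGENCE OF NEWTON'S METHOD

To state the theorem in its original form we need the constants of [1].

**Definition 3.1.** Fix $a\in[0,1)$ and put

$$b=\frac1{1-a},\quad c=\frac{1+\sqrt5}2,\quad K=\|F'(x_0)^+\|\,\|F'(x_0)\|,\quad\beta=\|F'(x_0)^+\|\,\|F(x_0)\|.$$

We take $\beta>0$, as the formulas below require. (If $\beta=0$, then $x_0$ solves (1.1) and the iteration is constant.) Set

$$\begin{aligned}
\delta_1&=\int_0^\beta L(b\beta+u)\,du,&\Delta_1&=\int_0^\beta(\beta-u)L(b\beta+u)\,du,\\
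\bar\delta_1&=\int_0^\beta L_0(b\beta+u)\,du,&\bar\Delta_1&=\int_0^\beta(\beta-u)L_0(b\beta+u)\,du,\\
\bar\delta_2&=\int_0^{b\beta}L_0(u)\,du,&\bar\Delta_2&=\int_0^{b\beta}(b\beta-u)L_0(b\beta+u)\,du,
\end{aligned}$$

$$p=\frac{\Delta_1}{\beta(1-\bar\delta_2)}+c\,\frac{\delta_1\bigl(\beta+\beta\bar\delta_2+(b+1)\beta K+\Delta_1+\bar\Delta_2\bigr)}{\beta(1-\bar\delta_2)(1-\delta_1-\bar\delta_2)},$$

$$p_0=\frac{\bar\Delta_1}\beta+c\,\frac{\bar\delta_1(\beta+\beta K+\bar\Delta_1)}{\beta(1-\bar\delta_1)}.$$

**Theorem 3.2** (Argyros and Hilout [1, Theorem 3.3]). *Suppose that $F'$ satisfies the averaged Lipschitz conditions in $\mathcal D_0=U(x_0,b\beta)\subseteq\mathcal D$, that $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)$ on $\mathcal D_0$, and that*

$$\delta_1+\bar\delta_2<1,\qquad p\le a. \tag{3.1}$$

*Then the iterates (1.2) are well defined and converge to a solution $x^*$ of (1.1), with*

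$$\|x_2-x_1\|\le p_0\|x_1-x_0\|\le p\|x_1-x_0\|, \tag{3.2}$$

$$\|x_{n+1}-x_n\|\le a^n\|x_1-x_0\|\qquad(n\ge0), \tag{3.3}$$

$$\|x^*-x_0\|\le b\|x_1-x_0\|. \tag{3.4}$$

*Proof.* Multiplying $F$ by a positive number changes neither the iterates nor the hypotheses and constants. We may thus assume that $\|F'(x_0)^+\|=1$, so that $\|F(x_0)\|=\beta$. Put

$$\sigma=1-\bar\delta_2,\qquad q=\frac{3\delta_1}{2\sigma^2},\qquad t_n=\|x_{n+1}-x_n\|.$$

*Step 1: the constants.* We have $b,c\ge1$ and $K\ge\|F'(x_0)^+F'(x_0)\|=1$. Dropping nonnegative terms from $p$ gives

$$1>a\ge p\ge\frac{3\delta_1}{\sigma(\sigma-\delta_1)}>q. \tag{3.5}$$

*Step 2: convergence.* By (2.2) and Lemma 2.1, $\|F'(x)^+\|\le1/\sigma$ on $\mathcal D_0$. Since $L$ is nondecreasing, for $0\le\rho\le b\beta$ and $0\le t\le\beta$ we have

$$\int_\rho^{\rho+t}L(u)\,du=t\int_0^1L(\rho+tv)\,dv\le t\int_0^1L(b\beta+\beta v)\,dv=\frac{\delta_1}\beta\,t. \tag{3.6}$$

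We prove by induction that

$$x_n\in\mathcal D_0,\qquad\|F(x_n)\|\le\beta,\qquad t_n\le q^nt_0. \tag{3.7}$$

This is clear for $n=0$. If it holds up to $n$, then $t_n\le t_0\le\beta$ and, as $q<a$,

$$\|x_n-x_0\|+t_n\le\sum_{k=0}^nt_k\le\frac{t_0}{1-q}<b\beta.$$

Hence $x_{n+1}\in\mathcal D_0$, and (2.3) and (3.6) give (2.5) at $x=x_n$ with $\delta=\delta_1$. Lemma 2.3 yields $t_{n+1}\le qt_n$ and $\|F(x_{n+1})\|\le\|F(x_n)\|$, which is enough for (3.7) at $n+1$.

By (3.7), the sequence is Cauchy and its limit satisfies $\|x^*-x_0\|\le t_0/(1-q)$. Since $q<a$, we obtain (3.3), (3.4) and $x^*\in\mathcal D_0$. The first identity in (2.1) gives

$$F'(x_n)^T\bigl(F(x_n)+F'(x_n)(x_{n+1}-x_n)\bigr)=0.$$

In the limit, $F'(x^*)^TF(x^*)=0$. By the second identity in (2.1), $x^*$ solves (1.1).

*Step 3: estimate (3.2).* By (3.5), $3\delta_1<1-\delta_1$. Together with $L_0\le L$, this gives $\bar\delta_1\le\delta_1<1/4$. Also $\bar\Delta_1\le\Delta_1$, so $p_0\le p$ term by term. Using $c,K\ge1$ again,

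$$q_0:=\frac{3\bar\delta_1}{2(1-\bar\delta_1)^2}\le\frac{2\bar\delta_1}{1-\bar\delta_1}\le p_0\le p<1.$$

At $x=x_0$, condition (2.2) and the computation (3.6) for $L_0$ give (2.5) with $\delta=\bar\delta_1$. In particular $\|F'(x_1)-F'(x_0)\|\le\bar\delta_1$, so $\|F'(x_1)^+\|\le1/(1-\bar\delta_1)$ by Lemma 2.1. Lemma 2.3, with $\bar\delta_1$ and $1-\bar\delta_1$ in the roles of $\delta$ and $\sigma$, now gives $t_1\le q_0t_0\le p_0t_0\le pt_0$. $\square$

Step 2 uses (3.1) only through $\sigma>0$ and $q<a$. It therefore also proves the following.

**Corollary 3.3.** *Keep the rank and Lipschitz hypotheses of Theorem 3.2, and replace (3.1) by*

$$\bar\delta_2<1,\qquad q=\frac{3\delta_1}{2(1-\bar\delta_2)^2}<a. \tag{3.8}$$

*Then the iterates stay in $\mathcal D_0$ and converge to a solution $x^*\in\mathcal D_0$ of (1.1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le q^n\|x_1-x_0\|,\qquad\|x^*-x_n\|\le\frac{q^n}{1-q}\|x_1-x_0\|,\qquad\|F(x_{n+1})\|\le\|F(x_n)\|.$$

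**Remark 3.4.** Criterion (3.8) does not involve $K$, $\Delta_1$ or $\bar\Delta_2$. By (3.5) it follows from (3.1). Keeping the factor $c$ in (3.5) shows that (3.1) in fact implies $q<p/(2c)<p/3$.

## 4. SPECIAL CASES AND APPLICATIONS

**Case $a=\frac12$, $L_0=L$.** As noted in [1, Section 4], Theorem 3.2 is then the theorem of Xu and Li [11, Theorem 3.1], so the proof above covers that result too.

**Application 4.1.** Let $L_0=L$ be constant and put $h=L\beta$, so that $\delta_1=h$ and $\bar\delta_2=bh$. For $a=\frac12$, criterion (3.8) reads $2h<1$ and $3h<(1-2h)^2$, that is,

$$h<\frac{7-\sqrt{33}}8=0.1569\ldots$$

In contrast, (3.1) implies $c(b+2)h\le p\le a=(b-1)/b$. Since $b(b+2)-7(b-1)=b^2-5b+7>0$, for every choice of $a$ it forces

$$h<\frac1{7c}<0.089.$$

**Example 4.2.** Take the map of [1, Example 4.2], here with the Euclidean norm on $\mathbb R^2$:

$$F(x)=\bigl(\theta,\tfrac12\theta^2\bigr)^T,\qquad x=(\theta_1,\theta_2)^T,\quad\theta=\theta_1-\theta_2.$$

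The derivative $F'(x)=(1,\theta)^T(1,-1)$ has rank one, and

$$\|F'(x)^+\|^2=\frac1{2(1+\theta^2)},\qquad\|F'(x)-F'(y)\|\le2\|x-y\|.$$

Choose $x_0=(0.65,\,0.5)^T$ and $L_0=L=2\|F'(x_0)^+\|$. Then

$$h=\frac{\|F(x_0)\|}{1+0.15^2}=0.1471\ldots$$

Corollary 3.3 applies with $a=\frac12$, while (3.1) fails with these Lipschitz constants for every $a$.

## CONCLUSION

Under the hypotheses of Argyros and Hilout, the bound on the residual makes the Newton steps contract, and the bound on the steps keeps the residual from increasing. Both facts come from the orthogonality of the linear least-squares residual to the image of the derivative. One induction then proves their theorem, and it gives convergence under the weaker criterion (3.8) as well.

## REFERENCES

1. Argyros, I.K. & Hilout, S.: Semilocal convergence of Newton's method for singular systems with constant rank derivatives. *J. Korean Soc. Math. Educ. Ser. B Pure Appl. Math.* **18** (2011).
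2. Ben-Israel, A.: A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243–252.
3. Dedieu, J.P. & Kim, M.-H.: Newton's method for analytic systems of equations with constant rank derivatives. *J. Complexity* **18** (2002), 187–209.
4. Dennis, J.E. & Schnabel, R.B.: *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* Prentice-Hall, Englewood Cliffs, 1983.
5. Deuflhard, P. & Heindl, G.: Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **16** (1979), 1–10.
6. Gonçalves, M.L.N. & Oliveira, P.R.: Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition. *Optimization* (2013), doi:10.1080/02331934.2013.778854; arXiv:1206.4103.
7. Häußler, W.M.: A Kantorovich-type convergence analysis for the Gauss–Newton method. *Numer. Math.* **48** (1986), 119–125.
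8. Hu, N., Shen, W. & Li, C.: Kantorovich's type theorems for systems of equations with constant rank derivatives. *J. Comput. Appl. Math.* **219** (2008), 110–122.
9. Li, C., Hu, N. & Wang, J.: Convergence behavior of Gauss–Newton's method and extensions of the Smale point estimate theory. *J. Complexity* **26** (2010), 268–295.
10. Wedin, P.-Å.: Perturbation theory for pseudo-inverses. *BIT* **13** (1973), 217–232.
11. Xu, X. & Li, C.: Convergence criterion of Newton's method for singular systems with constant rank derivatives. *J. Math. Anal. Appl.* **345** (2008), 689–701.
12. Zeng, Z.: A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.
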